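# A short proof of the corrected convergence rate theorem for the relaxed gradient projection algorithm for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian, Shi and Chen stated that, under bounded linear regularity and any of three step size rules, the relaxed gradient projection algorithm for a consistent split equality problem has error $O(p^{\gamma_1+\dots+\gamma_k})$, where $p<1$ and $\gamma_k$ are the step sizes. We show that this statement is false for each rule, and we give a short elementary proof of a corrected theorem. Under the same hypotheses, and for steps with divergent sum, the estimate holds if and only if the distance from the iterates to the constraint set satisfies an estimate of the same form. In particular, it holds if the steps are also bounded and the constraint functions satisfy Slater's condition. Under Slater's condition, the convergence is linear whenever the steps are bounded away from zero, even if they are unbounded above.

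**Keywords:** Linear convergence; Split equality problem; Bounded linear regularity; Relaxed gradient projection algorithm

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. Moudafi's split equality problem (SEP) [1] is to

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

With $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$, its solution set is $\Gamma=S\cap\ker G$.

Wang et al. [2] proved linear convergence of CQ algorithms for the split feasibility problem under bounded linear regularity. Shi et al. [3] did the same for the SEP and the gradient projection algorithm

$$\text{(GPA)}\quad w_{k+1}=P_S(w_k-\gamma_kG^*Gw_k).$$

Since $P_S$ can be expensive, Byrne and Moudafi [4] projected onto simpler sets $S_k\supseteq S$ built from subgradients. This gives the relaxed gradient projection algorithm

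$$\text{(RGPA)}\quad w_{k+1}=P_{S_k}(w_k-\gamma_kG^*Gw_k). \tag{1.2}$$

The main theorem of Tian, Shi and Chen [5, Theorem 3.2] assumes bounded linear regularity and one of the step size rules (a)–(c) of Section 3. It asserts that the RGPA converges to some $w^*\in\Gamma$ and that, for some $\sigma\ge1$ and $p\in(0,1)$,

$$\|w_k-w^*\|\le\sigma p^{t_k}\quad(k\ge1),\qquad\text{where } t_k:=\sum_{i=1}^k\gamma_i. \tag{1.3}$$

It also asserts linear convergence under (a) or (b).

**As printed, that theorem is false, so what we prove is a corrected version.** Its proof passes from $h(w_k)\le o(1)$, where $h$ is the constraint function, to $h(w_k)\le0$ for large $k$. It then applies a regularity inequality that is assumed only on $S$. In Example 4.1 all the hypotheses hold, yet $d_S(w_k)=1/k$ and (1.3) fails under each rule.

Theorem 3.2(i) below identifies exactly what is missing. Under the hypotheses of [5], and when $t_k\to\infty$, estimate (1.3) holds if and only if $d_S(w_k)=O(r^{t_k})$ for some $r\in(0,1)$. We thus obtain (1.3), with its original exponent and for all three rules, for every such sequence for which it is true. Theorem 3.2(ii) and Corollary 3.3 give sufficient conditions that can be checked in advance.

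The closest work we know on linear rates with relaxed projections is that of Cegielski, Reich and Zalas [6] on CQ-methods. Their argument passes through the closed range theorem, the regularity of Landweber operators, and a theorem on products of regular operators from [7]. Our part (ii) overlaps with their results, and its hypothesis is the linear focusing condition of Bauschke and Borwein [8, Definition 4.8].

Our proof of Theorem 3.2 needs none of this operator theory, and the only result it quotes is the basic inequality for a projection. It also dispenses with the fixed point lemma of [5] and with the preliminary proofs there that $Gw_k\to0$ and $w_{k+1}-w_k\to0$. The general scheme, which combines Fejér monotonicity with an error bound, is that of [2, 5, 8].

## 2 Preliminaries

For a nonempty closed convex set $E$, let $P_E$ be the metric projection onto $E$ and let $d_E(w)=\|w-P_Ew\|$. We assume throughout that $\Gamma\ne\emptyset$ and $G\ne0$. A sequence converges *linearly* to $w^*$ if $\|w_k-w^*\|=O(p^k)$ for some $p\in(0,1)$.

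**Proposition 2.1** ([9]) *If $E\subseteq H$ is nonempty, closed and convex, then*

$$\|P_Eu-z\|^2+\|P_Eu-u\|^2\le\|u-z\|^2\qquad(u\in H,\ z\in E).$$

In particular, $P_E$ maps bounded sets to bounded sets.

**Definition 2.2** ([3]) The SEP is *boundedly linearly regular* if for every bounded set $W\subseteq S$ there is $\beta>0$ such that $\beta d_\Gamma(w)\le\|Gw\|$ for all $w\in W$.

## 3 Main result

We first specify the algorithm. Let $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are real-valued, convex and subdifferentiable, with subdifferentials bounded on bounded sets. Put $h(x,y)=c(x)+q(y)$. For such a function $f$, a point $a$ and a chosen $\xi\in\partial f(a)$, write

$$L_f(a)=\{x: f(a)+\langle\xi,x-a\rangle\le0\}\supseteq\{f\le0\}.$$

With $w_k=(x_k,y_k)$, two choices of sets appear in [5]:

$$S=C\times Q,\qquad S_k=L_c(x_k)\times L_q(y_k); \tag{3.1}$$

$$S=\{h\le0\},\qquad S_k=L_h(w_k). \tag{3.2}$$

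These differ in general. Lemma 3.1 and Theorem 3.2 cover both, since they use only that $S$ and $S_k$ are closed and convex, $S\subseteq S_k$, and $\Gamma=S\cap\ker G$.

If some $w_k$ belongs to $\Gamma$, the sequence is constant from then on and (1.3) is trivial. We therefore assume that $w_k\notin\Gamma$ for all $k\ge1$. The rules of [5] for the steps $\gamma_k>0$ are:

- **(a)** $0<\liminf\gamma_k\le\limsup\gamma_k<2/\|G\|^2$;
- **(b)** $\gamma_k=\rho_k\|Gw_k\|^2/\|G^*Gw_k\|^2$, where $\rho_k>0$ and $\limsup\rho_k<2$;
- **(c)** $\gamma_k\to0$ and $\sum\gamma_k=\infty$.

The quotient in (b) is undefined exactly when $Gw_k=0$. The step size then has no effect on $w_{k+1}$, and we set $\gamma_k=\rho_k/\|G\|^2$. Thus (b) always gives $\gamma_k\ge\rho_k/\|G\|^2$.

We write **(b⁺)** for (b) with $\liminf\rho_k>0$. Under (a) or (b⁺) we have $\inf\gamma_k>0$. Hence $t_k\to\infty$ is automatic under (a), (b⁺) and (c).

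Put

$$u_k=w_k-\gamma_kG^*Gw_k,\qquad D_k=d_\Gamma(w_k)>0,\qquad t_0=0.$$

Each rule gives $\delta\in(0,1]$ and $N\ge1$ such that

$$\gamma_k\|G^*Gw_k\|^2\le(2-\delta)\|Gw_k\|^2\qquad(k\ge N). \tag{3.3}$$

Indeed, the left side equals $\rho_k\|Gw_k\|^2$ under (b), and it is always at most $\gamma_k\|G\|^2\|Gw_k\|^2$.

The next lemma applies regularity at $P_Sw_k$ instead of at $w_k$, a device familiar from alternating projections [10]. Its last assertion is the usual Fejér argument [8, Theorem 2.16].

**Lemma 3.1** *Let the SEP be boundedly linearly regular, and let $\{w_k\}$ be generated by* (1.2) *under* (a), (b) *or* (c). *Then $\{w_k\}$ is bounded, and there is $K>0$ such that, for $k\ge N$,*

$$\delta\gamma_k\|Gw_k\|^2+\|w_{k+1}-u_k\|^2\le D_k^2-D_{k+1}^2, \tag{3.4}$$

$$D_k\le K\max\{\|Gw_k\|,\ d_S(w_k)\}. \tag{3.5}$$

*If $D_k\to0$, then $w_k$ converges to some $w^*\in\Gamma$, and $\|w_k-w^*\|\le2D_k$ for $k\ge N$.*

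*Proof* Let $z\in\Gamma$ and $k\ge N$. Since $z\in S_k$ and $Gz=0$, Proposition 2.1 and (3.3) give

$$
\begin{aligned}
\|w_{k+1}-z\|^2+\|w_{k+1}-u_k\|^2&\le\|u_k-z\|^2\\
&=\|w_k-z\|^2-2\gamma_k\|Gw_k\|^2+\gamma_k^2\|G^*Gw_k\|^2\\
&\le\|w_k-z\|^2-\delta\gamma_k\|Gw_k\|^2.
\end{aligned}
$$

Taking $z=P_\Gamma w_k$ proves (3.4).

For each $z\in\Gamma$, the same inequality shows that $\|w_k-z\|$ is nonincreasing for $k\ge N$. So $\{w_k\}$ is bounded, and

$$\|w_m-w_k\|\le\|w_m-P_\Gamma w_k\|+D_k\le2D_k\qquad(m\ge k\ge N).$$

If $D_k\to0$, the sequence is therefore Cauchy with limit in $\Gamma$, and letting $m\to\infty$ proves the last assertion.

Finally, Definition 2.2 applied to the bounded set $\{P_Sw_k:k\ge1\}$ gives

$$D_k\le d_S(w_k)+\beta^{-1}\|GP_Sw_k\|\le d_S(w_k)+\beta^{-1}\bigl(\|Gw_k\|+\|G\|d_S(w_k)\bigr).$$

This proves (3.5) with $K=1+(1+\|G\|)/\beta$. □

**Theorem 3.2** *Let the SEP be boundedly linearly regular. Let $\{w_k\}$ be generated by* (1.2) *under* (a), (b) *or* (c), *with $t_k\to\infty$.*

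(i) *The sequence converges to some $w^*\in\Gamma$ with the estimate* (1.3) *if and only if there are $M>0$ and $r\in(0,1)$ such that*

$$d_S(w_k)\le Mr^{t_k}\qquad(k\ge1). \tag{3.6}$$

(ii) *Suppose that, for some $\kappa\ge1$,*

$$d_S(w_k)\le\kappa\,d_{S_k}(w_k)\quad\text{for all large }k. \tag{3.7}$$

*Then the sequence converges to some $w^*\in\Gamma$, and there are $\sigma\ge1$ and $p\in(0,1)$ such that*

$$\|w_k-w^*\|\le\sigma p^{\sum_{i=1}^k\min\{\gamma_i,1\}}\qquad(k\ge1). \tag{3.8}$$

*If $\{\gamma_k\}$ is also bounded, then* (1.3) *holds.*

*Under* (a) *or* (b⁺), *each of* (3.6) *and* (3.7) *implies linear convergence.*

*Proof* By Lemma 3.1, it suffices to prove each rate for $D_k$ and for $k\ge N$. The finitely many earlier indices are absorbed into $\sigma$.

(i) Necessity follows from $d_S(w_k)\le\|w_k-w^*\|$. Conversely, assume (3.6), and put $\alpha=\delta/K^2$ and $p=\max\{r,e^{-\alpha/2}\}$. By (3.5), each $k\ge N$ falls under one of two cases.

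- *Case 1: $D_k\le Kd_S(w_k)$.* Then $D_{k+1}\le D_k\le KMp^{t_k}$.
- *Case 2: $D_k\le K\|Gw_k\|$.* Then (3.4) gives $0<D_{k+1}^2\le(1-\alpha\gamma_k)D_k^2$. Hence $\gamma_k<1/\alpha$ and, as $1-s\le e^{-s}$, also $D_{k+1}\le p^{\gamma_k}D_k$.

Choose $R\ge KM$ with $D_N\le Rp^{t_{N-1}}$. In either case, $D_k\le Rp^{t_{k-1}}$ implies $D_{k+1}\le Rp^{t_k}$. So $D_k\le Rp^{t_{k-1}}$ for all $k\ge N$. It follows that

$$D_k\le Rp^{-1/\alpha}p^{t_k}\qquad(k\ge N),$$

directly in Case 1, and because $t_{k-1}>t_k-1/\alpha$ in Case 2. This proves (1.3).

(ii) Enlarge $N$ so that (3.7) holds for $k\ge N$, and put $\tau_k=\min\{\gamma_k,1\}$. Then $\sum\tau_k=\infty$. By (3.3), $\|u_k-w_k\|^2\le2\gamma_k\|Gw_k\|^2$. Since $w_{k+1}\in S_k$, inequality (3.4) gives

$$d_{S_k}(w_k)^2\le2\|w_k-u_k\|^2+2\|u_k-w_{k+1}\|^2\le\frac4\delta\,(D_k^2-D_{k+1}^2).$$

Together with (3.5), (3.7) and (3.4), this yields

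$$\tau_kD_k^2\le K^2\max\{\gamma_k\|Gw_k\|^2,\ \kappa^2d_{S_k}(w_k)^2\}\le\frac{4K^2\kappa^2}{\delta}\,(D_k^2-D_{k+1}^2).$$

Thus $D_{k+1}\le p^{\tau_k}D_k$ with $p=\exp(-\delta/(8K^2\kappa^2))$. Since every $\tau_i\le1$, we get $D_k\le D_Np^{-N}p^{\tau_1+\dots+\tau_k}$, which proves (3.8). If all $\gamma_k\le b$ with $b\ge1$, then $\tau_k\ge\gamma_k/b$, so (1.3) holds with $p^{1/b}$ in place of $p$.

Under (a) or (b⁺), the exponents in (1.3) and (3.8) are at least a fixed positive multiple of $k$. This gives linear convergence. □

Condition (3.6) holds trivially if $w_k\in S$ for all large $k$. Part (i) therefore contains both the GPA and the situation on which the proof in [5] relies. The next result places its extra hypothesis on the data of the problem.

**Corollary 3.3** *Let the SEP be boundedly linearly regular. Use either the sets* (3.1), *with $f$ ranging over $c$ and $q$, or the sets* (3.2), *with $f=h$. Suppose that for each such $f$ and each bounded set $W$ there is $\lambda>0$ with*

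$$d_{\{f\le0\}}(x)\le\lambda\max\{f(x),0\}\qquad(x\in W). \tag{3.9}$$

*This holds, in particular, if each $f$ takes a negative value (Slater's condition). Then:*

1. *Under* (a) *or* (b⁺), *the RGPA converges linearly to a point of $\Gamma$.*
2. *Under* (a) *or* (c), *it converges to a point of $\Gamma$ with the estimate* (1.3). *The same is true under* (b⁺) *if $G$ has closed range.*

*Proof* We verify (3.7) by a standard argument; see [6, Example 2.10]. If $x\in L_f(a)$, then $f(a)\le\|\xi\|\,\|x-a\|$. Hence

$$\max\{f(a),0\}\le\|\xi\|\,d_{L_f(a)}(a).$$

The iterates are bounded by Lemma 3.1, so the chosen subgradients are bounded too. Thus (3.9) implies (3.7). For the sets (3.1), one adds the squared inequalities for the two factors.

If $f(\bar x)<0<f(x)$, convexity shows that $f\le0$ at the point $x+\frac{f(x)}{f(x)-f(\bar x)}(\bar x-x)$. Hence $d_{\{f\le0\}}(x)\le\|x-\bar x\|f(x)/|f(\bar x)|$, and Slater's condition implies (3.9).

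By Theorem 3.2(ii), it remains to check that the steps in assertion 2 are bounded. This is clear under (a) and (c). If $G$ has closed range, there is $\mu\in(0,\|G\|]$ with $\|G^*y\|\ge\mu\|y\|$ for all $y$ in that range. Rule (b) then gives $\gamma_k\le\rho_k/\mu^2$. □

## 4 Numerical examples

All iterates below are computed in closed form. In each example $q\equiv0$, so the choices (3.1) and (3.2) coincide.

**Example 4.1** (The statement in [5] fails under each rule.) Let $H_1=\mathbb R^2$ and $H_2=H_3=\mathbb R$, and write $w=(s,v,y)$. Put $A(s,v)=v$, $By=y$ and $c(s,v)=\varphi(s)$, where

$$\varphi(s)=se^{-1/s}\quad(s>0),\qquad\varphi(s)=0\quad(s\le0).$$

For $s>0$ we have $\varphi'(s)=(1+1/s)e^{-1/s}$ and $\varphi''(s)=s^{-3}e^{-1/s}$. So $\varphi$ is convex and continuously differentiable, with $0\le\varphi'\le1$.

Here $Gw=v-y$, $\|G\|^2=2$, $S=\{s\le0\}$ and $\Gamma=\{s\le0,\ v=y\}$. On $S$ we have $\|Gw\|=\sqrt2\,d_\Gamma(w)$, so the problem is boundedly linearly regular.

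If $s_k>0$, then

$$S_k=\Bigl\{s\le s_k-\frac{\varphi(s_k)}{\varphi'(s_k)}\Bigr\}=\Bigl\{s\le\frac{s_k}{1+s_k}\Bigr\}.$$

The gradient step leaves $s$ unchanged, and the projection changes only $s$. (It performs a Newton step for $\varphi$; compare [11, Remark 9.7].) Starting from $w_1=(1,1,-1)$, we obtain

$$w_k=(1/k,\ v_k,\ -v_k),\qquad v_k=\prod_{i<k}(1-2\gamma_i).$$

Hence $\|w_k-w^*\|\ge1/k$ for every $w^*\in\Gamma$.

The choice $\gamma_k=1/4$ satisfies (a), and also (b⁺) with $\rho_k=1/2$. The choice $\gamma_k=1/(4\sqrt k)$ satisfies (c). In both cases $t_k\ge\sqrt k/4$, so (1.3) fails for all $\sigma$ and $p$, and the convergence is not linear. Since $C$ and $Q$ are polyhedra and $G$ has closed range, this also refutes [5, Corollary 3.3].

**Example 4.2** (Small parameters in (b).) Keep the same data, but start from $w_1=(0,1,-1)$. Under (b) we have $w_k=(0,v_k,-v_k)\in S$ and $v_{k+1}=(1-\rho_k)v_k$, so (3.6) and (3.7) both hold.

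For $\rho_k=(k+1)^{-2}$ we get $v_k=(k+1)/(2k)$, and the limit is not a solution. For $\rho_k=(k+1)^{-1}$ we get $v_k=1/k$, and the convergence is not linear. Both choices are allowed in [5]. Thus $t_k\to\infty$ cannot be dropped from Theorem 3.2, and (b⁺) cannot be replaced by (b) in its last assertion.

**Example 4.3** (The minimum in (3.8) is needed.) Let $H_1=\mathbb R\times\ell^2$, $H_2=\mathbb R$ and $H_3=\ell^2$. Put

$$A(s,v)=(2^{-j}v(j))_{j\ge1},\qquad B=0,\qquad c(s,v)=\max\{s^2,\|v\|^2\}.$$

Then $S=\Gamma=\{0\}\times\mathbb R$, so bounded linear regularity is trivial. Take $\gamma_k=4^k$, $s_1=1$, $v_1(j)=2^{-j}$ and $y_1=0$. We claim that

$$s_k=2^{1-k},\qquad v_k(j)=2^{-j}\prod_{i=1}^{k-1}(1-4^{i-j}),\qquad y_k=0.$$

These formulas give $v_k(j)=0$ for $j<k$, and $\|v_k\|^2\le\frac43\,4^{-k}<s_k^2$. So $c(s,v)=s^2$ near $(s_k,v_k)$, and $S_k=\{s\le s_k/2\}$. The claim follows by induction.

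Moreover, $v_k(k)\ge2^{-k}\bigl(1-\sum_{m\ge1}4^{-m}\bigr)=\frac23\,2^{-k}$. The steps therefore satisfy (b⁺), because

$$1\ \ge\ \rho_k=\frac{4^k\sum_{j\ge k}16^{-j}v_k(j)^2}{\sum_{j\ge k}4^{-j}v_k(j)^2}\ \ge\ \frac{v_k(k)^2}{\|v_k\|^2}\ \ge\ \frac13.$$

Also $d_S(w_k)\le2s_k=4d_{S_k}(w_k)$, so (3.7) holds. But $D_k\ge2^{1-k}$ while $t_k\ge4^k$. The convergence is linear, as Theorem 3.2 asserts, and yet (1.3) fails.

## References

1. Moudafi, A.: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**(4), 809–818 (2014)
2. Wang, J.H., Hu, Y.H., Li, C., Yao, J.C.: Linear convergence of CQ algorithms and applications in gene regulatory network inference. Inverse Probl. **33**, 055017 (2017)
3. Shi, L.Y., Ansari, Q.H., Yao, J.C., Wen, C.F.: Linear convergence of gradient projection algorithm for split equality problems. Optimization **67**(12), 2347–2358 (2018)
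4. Byrne, C., Moudafi, A.: Extensions of the CQ algorithm for split feasibility and split equality problems. Preprint hal-00776640 (2013)
5. Tian, T., Shi, L., Chen, R.: Linear convergence of the relaxed gradient projection algorithm for solving the split equality problems in Hilbert spaces. J. Inequal. Appl. **2019**, Article ID 80 (2019)
6. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
7. Cegielski, A., Reich, S., Zalas, R.: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J. Optim. **28**, 1508–1532 (2018)
8. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
9. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
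10. Bauschke, H.H., Borwein, J.M.: On the convergence of von Neumann's alternating projection algorithm for two sets. Set-Valued Anal. **1**, 185–212 (1993)
11. Bauschke, H.H., Wang, C., Wang, X., Xu, J.: On subgradient projectors. arXiv:1403.7135 (2014)
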